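# A Phase Transition in the Cost of an Unknown Spectrum for High-Rank Matrix Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotational invariant estimators denoise a large $N\times M$ matrix without being told its singular values. We ask how much this missing knowledge costs under Gaussian noise. The cost is the minimax excess over the exact finite-size MMSE, integrated over signal-to-noise ratios up to $\Lambda$, for signals of operator norm at most one. Although the signal may have full rank, the answer changes abruptly at the Baik–Ben Arous–Péché threshold of the rank-one model. Let $N/M\to\alpha$ and $\theta=\Lambda\sqrt\alpha$. For $\theta<1$ we prove that the cost is asymptotic to
$$\frac{2\,\mathsf K(\theta)}{\pi\,\mathsf K(\sqrt{1-\theta^2})}\,\frac{\ln^2N}{N^2},$$
where $\mathsf K$ is the complete elliptic integral of the first kind. For $\theta>1$ its order is exactly $N^{-3/2}$. Equivalently, the largest information that the observation can carry about the spectrum of the signal jumps from order $\ln^2N$ to order $\sqrt N$.

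## 1 Introduction

In *matrix denoising* one recovers a signal $S\in\mathbb R^{N\times M}$ from
$$Y=\sqrt\lambda\,S+Z. \tag{1}$$
Here $Z$ has i.i.d. centered Gaussian entries of variance $1/N$, and $\lambda$ is the signal-to-noise ratio (SNR). Pourkamali and Macris [1] study the rectangular *rotational invariant estimator* (RIE), which keeps the singular vectors of $Y$ and modifies its singular values. Their formula contains no information about the prior. Yet for bi-rotationally invariant priors it matches, to leading order, the minimum mean-square error (MMSE) of a statistician who knows the prior. We ask how small the remaining gap can be made, and whether it depends on the SNR in a qualitative way.

**Finite rank.** Let $N/M\to\alpha\le1$. A rank-one signal of unit norm creates an outlier in the spectrum of $Y$ exactly when $\lambda\sqrt\alpha>1$. This is the Baik–Ben Arous–Péché (BBP) transition [2, 3]. Below it, likelihood ratios in spiked models are governed by linear spectral statistics, or equivalently by signed cycles [4, 5].

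**Linear rank regime.** The limiting optimal RIE is derived in [6] for symmetric matrices and in [7, 1] for rectangular ones. Non-Gaussian i.i.d. noise is considered in [8]. These works concern the limit of the error, which is expected to be continuous in $\lambda$ [1]. For covariance matrices, [9, 10] give rates of convergence to an oracle that sees the signal. In our model such an oracle is too coarse a benchmark (Remark 2).

**Unknown priors and spectra.** The cost of an unknown prior is the subject of empirical Bayes theory; see [11, 12] for scalar observations. Its relation to a channel capacity is due to No and Weissman [13], building on Verdú [14]. Unbiased estimates of spectral moments appear in [15]. Moment comparison through sign changes is used for scalar mixtures in [16], and moment matching gives indistinguishable spectra in quantum estimation [17] and in sketching [18]. The last work is closest to our method, since it bounds total variation along moment-preserving paths of particles. We have not found the transition or the formula below in this literature.

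**Main contributions.**

- Below the BBP threshold we find the minimax regret with its exact constant. The constant depends only on $\Lambda\sqrt\alpha$ and diverges at the threshold.
- Above the threshold we prove that the regret has order $N^{-3/2}$, with no logarithmic gap between the bounds.
- Both upper bounds come from a finite-size inequality, valid at every rank and SNR. It forces the mean of any invariant test to depend almost analytically on each singular value of the signal.

Section 2 defines the regret, Section 3 states the transition, and Section 4 contains the proofs. Background and the proofs of auxiliary lemmas are in the appendices.

*Notation:* $[N]=\{1,\dots,N\}$. The matrix $\operatorname{diag}(s)\in\mathbb R^{N\times M}$ has $s$ on its diagonal and is padded with zeros. Divided differences are written $f[\zeta_1,\dots,\zeta_n]$. Relative entropy $D$ is in nats, and $\mathrm{TV}$ is total variation. Positive constants $c,C$ do not depend on $N$.

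## 2 Denoising Model and Minimax Regret

### 2.1 Regret against the exact MMSE

Throughout, $N\le M$ and $N/M\to\alpha\in(0,1]$. Let $\mathcal P$ be the set of priors supported on $\|S\|_{\rm op}\le1$ and invariant under $S\mapsto USV^\intercal$ for orthogonal $U,V$. Each is a mixture of the laws $P_\sigma$ of $U\operatorname{diag}(\sigma)V^\intercal$, with $U,V$ independent Haar matrices and $\sigma\in[0,1]^N$.

An estimator $\Theta$ is a measurable function of $(\lambda,Y)$. Its regret is
$$\operatorname{Reg}_\Theta(P,\lambda)=\frac1N\mathbb E_P\|S-\Theta(\lambda,Y)\|_F^2-\frac1N\mathbb E_P\big\|S-\mathbb E_P[S|Y]\big\|_F^2 .$$
We study the area between the error curve and the MMSE curve:
$$\mathcal R_N(\Lambda)=\inf_\Theta\,\sup_{P\in\mathcal P}\int_0^\Lambda \operatorname{Reg}_\Theta(P,\lambda)\,d\lambda .$$

### 2.2 Regret and mutual information

Let $\sigma(S)$ be the vector of singular values of $S$, and let $Y_\Lambda$ be the observation at SNR $\Lambda$. Define
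$$\mathcal C_N(\Lambda)=\sup_{P\in\mathcal P}I\big(\sigma(S);Y_\Lambda\big).$$
In our model the principle of [13] reads as follows.

**Proposition 1.** *For all $N,M,\Lambda$, we have $\mathcal R_N(\Lambda)=2\,\mathcal C_N(\Lambda)/N^2$. The infimum is attained by the posterior mean for a prior in $\mathcal P$.*

**Remark 1.** Such a posterior mean is an RIE [1, Section 5.2], so its risk at a fixed matrix $S$ depends only on $\sigma(S)$. Our upper bounds therefore apply to every fixed $S$ of norm at most one. The benchmark is then the best RIE designed with knowledge of $\sigma(S)$.

**Remark 2.** The oracle of [1] has singular values $u_j^\intercal Sv_j$, where $u_j,v_j$ are the singular vectors of $Y$. It agrees with the MMSE only to leading order. Indeed, if $S$ has the law of $Z$, then $S-\mathbb E[S|Y]$ is independent of $Y$ and has i.i.d. entries of variance $1/(N(1+\lambda))$. The oracle removes $N$ of its coordinates, and so beats the MMSE by $1/(N(1+\lambda))$. This is much larger than the regrets found below.

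## 3 The Phase Transition

For $0<t<1$ put
$$\mathsf K(t)=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1-t^2\sin^2\varphi}},\qquad \mathsf m(t)=\frac\pi2\,\frac{\mathsf K(\sqrt{1-t^2})}{\mathsf K(t)} .$$
The function $\mathsf m$ is the conformal modulus of the unit disc slit along $[0,t]$. It is continuous and decreasing. Fix $\Lambda>0$ and let $\theta=\Lambda\sqrt\alpha$.

### 3.1 Below the threshold

**Theorem 1 (Exact regret).** *If $\theta<1$, then*
$$\lim_{N\to\infty}\frac{\mathcal C_N(\Lambda)}{\ln^2N}=\frac1{2\,\mathsf m(\theta)},\qquad \lim_{N\to\infty}\frac{N^2\,\mathcal R_N(\Lambda)}{\ln^2N}=\frac1{\mathsf m(\theta)} .$$

**Remark 3.** The slit $[0,\theta]$ is the range of the rescaled squared singular values, and the transition occurs when it reaches the unit circle. As $\theta\uparrow1$, we have $1/\mathsf m(\theta)\sim\frac2{\pi^2}\ln\frac1{1-\theta}$.

### 3.2 Above the threshold

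**Theorem 2 (Polynomial regret).** *If $\theta>1$, then for large $N$,*
$$c\sqrt N\le\mathcal C_N(\Lambda)\le C\sqrt N,\qquad cN^{-3/2}\le\mathcal R_N(\Lambda)\le CN^{-3/2}.$$
*The lower bound also holds at the single SNR $\Lambda$:*
$$\inf_\Theta\sup_{P\in\mathcal P}\operatorname{Reg}_\Theta(P,\Lambda)\ge cN^{-3/2}.$$
*The upper bounds hold for every $\theta>0$.*

**Remark 4 (Scope).** The upper bounds control the regret integrated over the SNR; we do not prove them at each individual $\lambda$. At $\theta=1$ the theorems give only $\ln^2N\ll\mathcal C_N\le C\sqrt N$. We make no claim that the minimax estimator is efficiently computable.

## 4 Derivations and Proofs

### 4.1 Proof of Proposition 1

Let $\Theta^Q$ be the posterior mean for $Q\in\mathcal P$, and let $p_Q$ be the corresponding law of $Y_\Lambda$. Verdú's formula [14] is
$$D(p_P\|p_Q)=\frac{N^2}2\int_0^\Lambda\operatorname{Reg}_{\Theta^Q}(P,\lambda)\,d\lambda. \tag{2}$$
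For matrices it follows from Girsanov's theorem applied to $\lambda\sqrt N S+B_\lambda$, where $B$ is a matrix Brownian motion, because the endpoint of this process is sufficient for $S$.

The redundancy–capacity theorem [19] applies to a family of laws that is continuous in total variation over a compact parameter set. Here it gives
$$\min_{Q\in\mathcal P}\sup_\sigma D(p_{P_\sigma}\|p_Q)=\mathcal C_N(\Lambda).$$
By (2) and convexity of $D$, the minimizer has integrated regret at most $2\mathcal C_N/N^2$ for every $P$.

Conversely, let $Q=\int P_\sigma\,\pi(d\sigma)$. The $\pi$-average of $\operatorname{Reg}_\Theta(P_\sigma,\lambda)$ is minimized by $\Theta^Q$. By (2), the integral of this minimum is $2I(\sigma(S);Y_\Lambda)/N^2$. Take the supremum over $\pi$. $\square$

### 4.2 Rescaling and three lemmas

From now on we use $X=\sqrt N\,Y_\Lambda=A+W$. The matrix $W$ has standard Gaussian entries, and $A$ has singular values $s\in[0,R]^N$, where $R=\sqrt{\Lambda N}$. Let $p_s$ be the density of $X$ given $s$.

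We record three facts. First,
$$D(p_s\|p_{s'})\le1+\|s-s'\|^2\,\mathrm{TV}(p_s,p_{s'}). \tag{3}$$
Indeed, let $f=p_s/p_{s'}$ and let $t$ be the total variation. Data processing gives $\mathbb E_{s'}f^2\le e^{\|s-s'\|^2}$. Also $f\ln f-f+1\le(f-1)_+\ln f+(1-f)_+$. Jensen's inequality therefore gives $D\le t\ln(\mathbb E_{s'}f^2/t)+t$, which implies (3).

Second, suppose that every $s$ has a representative $s'$ in a finite set $\mathcal F$ with $D(p_s\|p_{s'})\le a$. Comparison with the uniform mixture over $\mathcal F$ gives, as in [20],
$$\mathcal C_N\le\ln|\mathcal F|+a. \tag{4}$$

Third, call $\phi(A)=\mathbb E\,T(A+W)$ a *smoothed test* if $T$ is bi-rotationally invariant with values in $[0,1]$. Write $\phi(s)=\phi(\operatorname{diag}s)$. The choice $T=\mathbf 1\{p_s>p_{s'}\}$ gives $\mathrm{TV}(p_s,p_{s'})=\phi(s)-\phi(s')$.

The following lemma is our main tool. Derivatives of spectral functions are classically expressed by divided differences [21]. We combine this with the orthogonality of Gaussian cycle monomials.

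**Lemma 4.1 (Cycle inequality).** *Let $\phi$ be a smoothed test, let $s$ have distinct positive entries, and put $b(\pm s_i)=\pm\partial_i\phi(s)$. Draw independent uniform signs $\epsilon_l$ and indices $j_l$, with $j_l\in[N]$ for odd $l$ and $j_l\in[M]$ for even $l$. Set*
$$\zeta_l=\epsilon_ls_{j_l}\ \text{ if }j_l\le N,\qquad \zeta_l=-\zeta_{l-1}\ \text{ if }j_l>N .$$
*Then for every $n\ge1$,*
$$\mathbb E\big[\,b[\zeta_1,\dots,\zeta_n]^2\,;\ j_1,\dots,j_n\text{ distinct}\big]\le n\,N^{-\lceil n/2\rceil}M^{-\lfloor n/2\rfloor}.$$

For the next two lemmas, fix a compact interval $I=[a_1,a_2]\subset(-1,1)$. Its pseudo-hyperbolic length is $t(I)=(a_2-a_1)/(1-a_1a_2)$. Let $\mathcal H$ be the set of functions analytic near the closed unit disc and bounded by $1$ on it. On $I^N$ define a pseudo-distance and a length of paths by
$$d(u,u')=\sup_{h\in\mathcal H}\Big|\sum_i\int_{u_i}^{u_i'}h\Big|,\qquad \text{length}=\int\sup_{h\in\mathcal H}\Big|\sum_i\dot u_i\,h(u_i)\Big|\,dt .$$
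The value of $d$ does not change when the entries of either vector are permuted.

**Lemma 4.2 (Short paths).** *Let $u,u'\in I^N$ be increasing, with $2N$ distinct entries, and let $d(u,u')\le\varepsilon\le1$. They are joined by a piecewise smooth path with monotone coordinates and length at most $C_I\,\varepsilon\ln(eN/\varepsilon)$.*

**Lemma 4.3 (Covering).** *As $N/\varepsilon\to\infty$, the set $I^N$ can be partitioned into at most*
$$\exp\Big\{(1+o(1))\frac{\ln^2(N/\varepsilon)}{2\,\mathsf m(t(I))}\Big\}$$
*sets of $d$-diameter at most $\varepsilon$.*

The three lemmas are proved in Appendix B. The last is a dual form of the classical entropy bound for analytic functions of Erokhin and Widom [22].

### 4.3 Proof of Theorem 1

#### 4.3.1 Analytic approximation of the gradient

Put $z_i=s_i/(NM)^{1/4}$, $x_i=z_i^2$ and $\bar x=\frac1N\sum_i x_i$. Fix $\theta<\tau<\rho<1$. For large $N$, all $x_i$ lie in $[0,\tau]$. For $a\in[0,\tau]$ let
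$$\mathbb D_a=\Big\{x\in\mathbb C:\ \big(1-\tfrac a\tau\big)|x|^2+\tfrac a\tau|x-\tau|^2\le\rho^2\Big\}.$$
This is the disc with center $a$ and radius $r_a=\sqrt{\rho^2-a(\tau-a)}$. It contains the $(\rho-\tau)$-neighborhood of $[0,\tau]$. The map $u=(x-a)/r_a$ sends it to the unit disc, and sends $[0,\tau]$ to an interval $I_a$ with
$$t(I_a)=\tau r_a/\rho^2\le\tau/\rho. \tag{5}$$
Let $\delta_0=(1-\rho^2)/10$.

**Lemma 4.4.** *Let $N$ be large and $|\bar x-a|\le\delta_0$. For every smoothed test $\phi$ there is a polynomial $h$ with*
$$\sup_{\mathbb D_a}|h|\le C,\qquad\max_i\Big|\frac{\partial\phi}{\partial z_i}-2z_ih(x_i)\Big|\le N^{-10}.$$
*The constant and the required size of $N$ are uniform in $\phi$, $x$ and $a$.*

*Proof.* Let $L=2\lceil\ln^2N\rceil$. We construct $h$ of degree at most $L$, so by continuity and compactness we may assume that the $z_i$ are distinct and positive. Measure both $b$ and the nodes of Lemma 4.1 in the variable $z$. The bound of that lemma then becomes $n\sqrt{M/N}\le Cn$.

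If $z^2\in\mathbb D_a$, then $|z|^2\le2$. Since $x_i^2\le\tau x_i$,
$$\frac1N\sum_i|z^2-x_i|^2\le|z|^4-2\bar x\operatorname{Re}z^2+\tau\bar x\le\rho^2+5\delta_0=:\rho_1^2<1 .$$
Each node is uniform on $\{\pm z_i\}$. Pairing opposite nodes and using Jensen's inequality, we get for a small fixed $\delta>0$
$$\mathbb E\ln(|z-\zeta_l|+\delta)\le\tfrac12\ln(\rho_1+7\delta)<0 .$$
The pairs $(\zeta_{2l-1},\zeta_{2l})$ are i.i.d., and the logarithm is bounded and Lipschitz in $z$. Apply Hoeffding's inequality on a fixed finite net of points $z$ and sum over $n$. With probability at least $0.99$,
$$\prod_{l\le n}|z-\zeta_l|\le Ce^{-cn}\qquad\text{for all }n\text{ and all }z^2\in\mathbb D_a. \tag{6}$$

The first $2L$ indices are distinct with probability $1-o(1)$. By Lemma 4.1 and Markov's inequality, with probability at least $0.99$ they are distinct and
$$\sum_{n\le2L}\frac{b[\zeta_1,\dots,\zeta_n]^2}{n^3}\le C,\qquad \sum_{i\notin\{j_1,\dots,j_L\}}\sum_\pm b[\zeta_1,\dots,\zeta_L,\pm z_i]^2\le CNL. \tag{7}$$
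Exchanging the first $L$ nodes with the next $L$ preserves their law. Fix a realization for which (6), with $n\le2L$, and (7) hold in both orders.

Let $P$ interpolate $b$ at all $2L$ nodes, and let $P_1,P_2$ interpolate it at the two halves. Newton's formula gives, for $z^2\in\mathbb D_a$,
$$|P|\le C,\qquad|P-P_1|+|P-P_2|\le Ce^{-cL}.$$
Every index $i$ is absent from at least one half. Newton's remainder formula for that half gives
$$|P(\pm z_i)-b(\pm z_i)|\le C\sqrt{NL}\,e^{-cL}\le N^{-10}.$$
Define $h(z^2)=(P(z)-P(-z))/(4z)$. It is bounded on $\partial\mathbb D_a$, where $|z|^2\ge\rho-\tau$, and hence on $\mathbb D_a$. $\square$

#### 4.3.2 Upper bound

Split $[0,\tau]^N$ into a bounded number of slabs on which $|\bar x-a|\le\delta_0/2$. Conditioning on the slab costs $O(1)$ nats, so we treat one slab, with the pseudo-distance $d$ of $I_a^N$.

Suppose that two spectra in the slab are at distance at most $\varepsilon\le1$. Sort them, perturb them to have distinct positive entries, and join them by Lemma 4.2. Taking $h=1$ in the definition of length shows that $\bar x$ moves by $O(\ln N/N)$ along the path. Thus Lemma 4.4 applies at every point of it. Integrating the gradient of $\phi$, and using that the coordinates are monotone, gives
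$$\mathrm{TV}(p_s,p_{s'})\le C\varepsilon\ln(eN/\varepsilon)+N^{-9}. \tag{8}$$
The perturbation is removed by continuity.

Take a coarse partition from Lemma 4.3 with $\varepsilon=(\ln N)^{-2}$, and refine it by a second one with $\varepsilon=N^{-3}$. Let $G_1$ and $G_2$ be the coarse and fine cells containing $s$. The number $n_2$ of fine cells satisfies $\ln n_2=O(\ln^2N)$. For any prior on the slab,
$$I(s;X)\le H(G_1)+I(G_2;X\,|\,G_1)+I(s;X\,|\,G_2).$$

The last term is $O(1)$ by (3) and (8), since $\|s-s'\|^2\le\Lambda N^2$.

For the middle term, fix a coarse cell and the density $p'$ of one of its points. The conditional density $p$ of $X$ given any fine cell inside it satisfies $\mathrm{TV}(p,p')=O(1/\ln N)$. It also satisfies $p\le n_2q$, where $q$ is the uniform mixture of these conditional densities. Apply the log-sum inequality to $p=\min(p,p')+(p-p')_+$:
$$D\Big(p\,\Big\|\,\frac{p'+q}2\Big)\le\ln2+\mathrm{TV}(p,p')\ln n_2=O(\ln N).$$
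So the middle term is $O(\ln N)$.

Finally, Lemma 4.3 and (5) give $H(G_1)\le(1+o(1))\ln^2N/(2\mathsf m(\tau/\rho))$. Letting $\tau\downarrow\theta$ and $\rho\uparrow1$ proves the upper bound.

#### 4.3.3 Lower bound

We use signals of slightly sublinear rank. Their spectral moments can be estimated with very small error.

**Lemma 4.5.** *Let $N$ be large, $n=\lfloor N/\ln^{10}N\rfloor$ and $1\le l\le\ln^2N$. There is a statistic $\hat f_l(X)$ with mean $\sum_ix_i^l$ whose variance is at most $5l$ whenever $\operatorname{rank}A\le n$ and $\max_i x_i\le1$.*

The proof is in Appendix B.4.

Now fix $0<\tau<\theta$ and $k=\lfloor\ln N/\mathsf m(\tau)\rfloor$. Let $\nu$ be the equilibrium measure of $[0,\tau]$ from Appendix A. Draw $u_1,\dots,u_k$ independently from $\nu$. Let $x$ contain each $u_l$ with multiplicity $n_1=\lfloor n/k\rfloor$, and let its other entries vanish. This prior is admissible for large $N$.

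For distinct $v_1,\dots,v_k\in[0,\tau]$, let $e_1,\dots,e_k$ be a real orthonormal basis, in the Hardy space $H^2$, of the span of the functions $(1-v_jx)^{-1}$. Put
$$F_j=\sum_{i=1}^N\int_0^{x_i}e_j=n_1\sum_{l=1}^k\int_0^{u_l}e_j .$$

The map $u\mapsto F$ is injective on increasing vectors. Indeed, the difference of the counting functions of two such vectors changes sign at most $k-1$ times. The span consists of all polynomials of degree less than $k$ divided by $\prod_j(1-v_jx)$, so it contains a function with the same signs. The integral of that function against the difference is positive.

The Gram matrix of the functions $(1-v_jx)^{-1}$ has entries $(1-v_iv_j)^{-1}$. Cauchy's determinant formula therefore gives
$$|\det(e_j(u_l))|=\frac{\prod_{l<l'}|u_l-u_{l'}|\ \prod_{i,j}(1-v_iv_j)^{1/2}}{\prod_{j,l}(1-v_ju_l)} .$$
If the $v_j$ are also drawn independently from $\nu$, then by (11) the logarithm of this expression has mean $-\frac12k^2\mathsf m(\tau)+O(k)$. Fix $v$ for which the mean over $u$ is at least this large. Sorting $u$ lowers its differential entropy by $\ln k!$. By the change of variables formula, the differential entropy of $F$ satisfies
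$$\mathsf h(F)\ge k\ln N-\tfrac12k^2\mathsf m(\tau)-O(k\ln\ln N).$$

Write $e_j=\sum_{l\ge1}a_{jl}x^{l-1}$, where $|a_{jl}|\le1$, and estimate $F_j$ by $\hat F_j=\sum_{l\le\ln^2N}a_{jl}\hat f_l/l$. The bias is $O(N\tau^{\ln^2N})$, and Lemma 4.5 bounds the standard deviation by $O(\ln N)$. Since Gaussians maximize entropy, $\mathsf h(F-\hat F)\le Ck\ln\ln N$. Hence
$$I(s;X)\ge\mathsf h(F)-\mathsf h(F-\hat F)\ge\frac{\ln^2N}{2\,\mathsf m(\tau)}-O(\ln N\ln\ln N).$$
Let $\tau\uparrow\theta$. Proposition 1 converts the limit for $\mathcal C_N$ into the limit for $\mathcal R_N$. $\square$

### 4.4 Proof of Theorem 2

#### 4.4.1 One group of singular values

Consider the $m\times m$ model with standard Gaussian noise, with all $s_i$ in an interval $J\subset[0,\infty)$ of length $w=\sqrt m/6$. We claim that
$$J^m\text{ has }\exp\{C\ln^2(m+1)\}\text{ representatives within relative entropy }C. \tag{9}$$
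For bounded $m$, one representative suffices by (3). For large $m$, center $J$ and divide by $w$ to obtain coordinates $u_i\in[-\frac12,\frac12]$, and put $\beta(u_i)=\partial\phi/\partial u_i$. As in Lemma 4.4, we may assume that $s$ has distinct positive entries.

In Lemma 4.1 all signs are positive with probability $2^{-n}$. Therefore
$$\mathbb E\big[\beta[u_{j_1},\dots,u_{j_n}]^2;\ \text{distinct}\big]\le n(2w^2/m)^n=n\,18^{-n}.$$
Let $L=\lceil\ln^2m\rceil$. Markov's inequality provides distinct $j_1,\dots,j_L$ such that, for $n\le L$ and every other index $i$,
$$|\beta[u_{j_1},\dots,u_{j_n}]|\le C4^{-n},\qquad|\beta[u_{j_1},\dots,u_{j_L},u_i]|\le C\sqrt m\,4^{-L}.$$
On the unit disc $|u-u_j|\le3/2$, so the interpolating polynomial is bounded by $C$ there. It is also within $m^{-10}$ of $\beta$ at every $u_i$.

As in (8), Lemmas 4.2 and 4.3 with $\varepsilon=m^{-3}$ now give $\exp\{C\ln^2m\}$ cells of total variation diameter at most $m^{-2}$. Since $\|s-s'\|^2\le m^2$, inequality (3) proves (9).

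#### 4.4.2 Upper bound

Sort $s$ increasingly and form groups greedily. Starting from the first unused index $i$, take the largest available $m$ with $s_{i+m-1}-s_i\le\sqrt m/12$.

If there is a next group, it starts above $s_i+\sqrt{m+1}/12$. Thus the group sizes satisfy
$$\sum\sqrt m\le12R+\sqrt N .$$
Round each starting value down to a point $a\in\frac1{12}\mathbb Z$. These points are distinct, there are at most $12R+1$ of them, and each group lies in $[a,a+\sqrt m/6]$.

Replace each group by its representative from (9). The number of possible results is at most
$$e^{12R+\sqrt N}\Big(1+\sum_{m\ge1}e^{C\ln^2(m+1)-\sqrt m}\Big)^{12R+1}\le e^{C\sqrt N}.$$

To sample from $p_s$, one may place independent samples of the group models in diagonal blocks, fill the other entries with noise, and apply Haar rotations. By data processing, the replacement costs at most the sum of the group relative entropies, which is at most $C(12R+1)$. Now (4) gives $\mathcal C_N\le C\sqrt N$.

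#### 4.4.3 Lower bounds

Write $\gamma_1\ge\dots\ge\gamma_N$ for the singular values of a matrix, and $g_i=\gamma_i-\gamma_{i+1}$.

**Lemma 4.6.** *For every fixed $A$ and $i\le N-2$, we have $\mathbb E\,g_i(A+W)^2\le g_i(A)^2+4$.*

The proof is in Appendix B.5.

Let $E_{11}$ be the first matrix unit. For $\theta>1$, the result of [3] gives the limit in probability
$$\frac1N\|RE_{11}+W\|_{\rm op}^2\to(1+\Lambda)\Big(1+\frac1{\alpha\Lambda}\Big)>(1+\alpha^{-1/2})^2 .$$
Also $\mathbb E\|W\|_{\rm op}\le\sqrt N+\sqrt M$. So for some $c_0\in(0,1)$ and all large $N$,
$$\mathbb E\|RE_{11}+W\|_{\rm op}-\mathbb E\|W\|_{\rm op}\ge c_0R .$$

Put $r=\lfloor c_0R/5\rfloor$ and $\ell=R/r$, which is bounded. Choose $s_1,\dots,s_r$ independently, with $s_i$ uniform on $[(r-i)\ell,(r-i+1)\ell]$. Let the other $s_i$ vanish.

Changing the signs of $s_2,\dots,s_r$ preserves the law of the singular values of $\operatorname{diag}(s)+W$. Convexity of the norm therefore gives $\mathbb E\gamma_1(X)\ge\mathbb E\|RE_{11}+W\|_{\rm op}-\ell$. Weyl's inequality gives $\mathbb E\gamma_r(X)\le\mathbb E\|W\|_{\rm op}+\ell$. Hence, for large $N$,
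$$\sum_{i<r}\mathbb E\,g_i(X)\ge4r .$$

On the other hand, $s_i-s_{i+1}\le1$ with probability $1/(2\ell^2)$. On this event Lemma 4.6 gives $\mathbb E[g_i|s]\le3$. By the Cauchy–Schwarz inequality,
$$4\sum_{i\le r}\operatorname{Var}\mathbb E[\gamma_i|s]\ \ge\ \sum_{i<r}\operatorname{Var}\mathbb E[g_i|s]\ \ge\ \frac1{2\ell^2}\sum_{i<r}(\mathbb Eg_i-3)_+^2\ \ge\ \frac r{2\ell^2}. \tag{10}$$

Let $q=\mathbb E\,p_s$ and $\kappa=1+\ell^2$. The matrix $\operatorname{diag}(s)+W$ is a $\sqrt\kappa$-Lipschitz image of a standard Gaussian vector, and invariant functions of it have the same law as under $q$. We can therefore apply Gaussian concentration and the Gaussian logarithmic Sobolev inequality [23] to invariant functions under $q$.

The vector $\gamma$ is a $1$-Lipschitz function of the matrix, so $\ln\mathbb E_qe^{v\cdot(\gamma-\mathbb E\gamma)}\le\kappa\|v\|^2/2$ for every $v$. The variational formula for relative entropy gives the first inequality below. The logarithmic Sobolev inequality for $\sqrt{p_s/q}$ gives the second:
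$$\frac1{2\kappa}\big\|\mathbb E[\gamma|s]-\mathbb E\gamma\big\|^2\le D(p_s\|q)\le\frac\kappa2\,\mathbb E_s\big\|\nabla\ln(p_s/q)\big\|_F^2 .$$
Averaging the first inequality and using (10) yields $I(s;X)\ge c\sqrt N$.

Let $Q\in\mathcal P$ be the prior just constructed, and let $\sigma=s/R$. By Tweedie's formula, $\nabla\ln(p_s/q)=R(\Theta^{P_\sigma}-\Theta^Q)$. The last expectation therefore equals $\Lambda N^2\operatorname{Reg}_{\Theta^Q}(P_\sigma,\Lambda)$, and the average regret of $\Theta^Q$ is at least $cN^{-3/2}$. No estimator has smaller average regret under this prior. Together with Proposition 1, this completes the proof. $\square$

## Appendix A Reminder on Potential Theory in the Disc

We use two classical facts about the hyperbolic capacity of an interval [24, 25].

First, the Green equilibrium measure $\nu$ of $[0,\tau]$ has density proportional to $[u(\tau-u)(1-\tau u)]^{-1/2}$. In particular its differential entropy is finite. Its energy is
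$$\iint\ln\Big|\frac{1-uv}{u-v}\Big|\,d\nu(u)\,d\nu(v)=\mathsf m(\tau). \tag{11}$$

Second, let $I\subset(-1,1)$ be a compact interval and let $0<m'<\mathsf m(t(I))$. There is a Blaschke product $B(u)=\prod_{j\le k}\frac{u-v_j}{1-v_ju}$, with $k\ge1$ and all $v_j\in I$, such that
$$\max_I|B|\le e^{-km'}. \tag{12}$$

## Appendix B Proofs of the Lemmas

### B.1 Proof of Lemma 4.1

It suffices to show that
$$\sum_{(j_1,\dots,j_n)\text{ distinct}}\mathbb E_\epsilon\,b[\zeta_1,\dots,\zeta_n]^2\le n. \tag{13}$$
Derivatives of $\phi$ at $A$ are Hermite coefficients of $T(A+\cdot)$, whose $L^2$ norm is at most one. We use Bessel's inequality for these coefficients.

*The cases $n=1,2$.* For $n=1$, (13) follows from $\|\nabla\phi\|_F\le1$. For $n=2$, consider the orthonormal directions $(E_{ij}\pm E_{ji})/\sqrt2$ with $i<j\le N$, and $E_{ia}$ with $a>N$. Second-order perturbation theory gives the second derivatives of $\phi$ in these directions as $b[s_i,\pm s_j]$ and $b[s_i,-s_i]$. The sum of their squares is the left side of (13), and it is at most $2$.

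*Derivatives along a cycle.* Let $n\ge3$. Represent the entry in row $i$ and column $j$ by an arrow $i\to j$. Let $E$ be a set of $n$ entries whose underlying undirected graph is a simple cycle. Let $\partial_E\phi$ be the mixed derivative in these entries at $A=\operatorname{diag}(s)$. Then $\partial_E\phi=\mathbb E[T(A+W)\prod_{e\in E}W_e]$, so
$$\sum_E(\partial_E\phi)^2\le1. \tag{14}$$

Set $s_j=0$ for $j>N$. Call a vertex *passing* if it has one incoming and one outgoing arrow. Give vertex $j$ the weight $s_j/(z^2-s_j^2)$ if it is passing, and $z/(z^2-s_j^2)$ otherwise. Let $\omega_E(z)$ be the product of the weights. The number of non-passing vertices is even, so $\omega_E$ is even.

These weights are the entries of the resolvent $G$ of $\mathcal A=\begin{pmatrix}0&A\\A^\intercal&0\end{pmatrix}$, which does not couple different labels $j$. Add $t_e$ to each entry $e\in E$, and let $\mathcal T$ be the resulting perturbation of $\mathcal A$. Expand
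$$\ln\det(I-G\mathcal T)=-\sum_{k\ge1}\frac1k\operatorname{Tr}(G\mathcal T)^k$$
modulo the squares $t_e^2$. The only closed walks that repeat no edge go once around the cycle, and there are $2n$ of them. Thus
$$\frac{\det(z-\mathcal A-\mathcal T)}{\det(z-\mathcal A)}\equiv1-2\,\omega_E(z)\prod_{e\in E}t_e .$$
Modulo squares, the simple singular value $s_j$ therefore moves by $2\operatorname{Res}_{s_j}\omega_E\prod_et_e$. The chain rule gives
$$\partial_E\phi=\sum_{z\in\{\pm s_1,\dots,\pm s_N\}}b(z)\operatorname{Res}_z\omega_E. \tag{15}$$

*From cycles to divided differences.* Fix distinct $j_1,\dots,j_n$. Call $(j_{l-1},j_l)$ a *double letter* if $j_l>N$, and call each remaining index a *single letter*. Place the letters in order around a circle. Orient the links between consecutive letters in all ways such that the two links at each double letter point the same way around the circle. Read in that direction, realize a double letter $(j,a)$ as
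$$\longrightarrow a\longleftarrow j\longrightarrow .$$
Each orientation gives a cycle $E$ as above. Let $\chi_E$ be the product of the signs $\epsilon_l$ of its passing vertices.

We sum $\chi_E\omega_E$ over orientations by a $2\times2$ transfer matrix. A double letter contributes the scalar $1/(z^2-s_j^2)$. A single letter with node $\zeta$ contributes
$$\frac1{z^2-\zeta^2}\begin{pmatrix}\zeta&z\\z&\zeta\end{pmatrix}.$$
These matrices have the common eigenvectors $(1,\pm1)$, with eigenvalues $1/(\pm z-\zeta)$. Taking the trace, with $\Pi(z)=\prod_l(z-\zeta_l)$, gives
$$\sum_E\chi_E\,\omega_E(z)=\frac1{\Pi(z)}+\frac1{\Pi(-z)} .$$
Since $b$ is odd, (15) yields $\sum_E\chi_E\,\partial_E\phi=2\,b[\zeta_1,\dots,\zeta_n]$.

The set of passing vertices determines the orientation up to reversal of all links. Orthogonality of products of signs then gives
$$\mathbb E_\epsilon\,b[\zeta_1,\dots,\zeta_n]^2\le\tfrac12\sum_E(\partial_E\phi)^2 .$$
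Finally, a given $E$ arises at most $2n$ times as the indices and orientations vary. A starting vertex and a reading direction determine each consecutive pair $(j_{2l-1},j_{2l})$, because an index larger than $N$ must come second in its pair. Summing and using (14) proves (13). $\square$

### B.2 Proof of Lemma 4.2

Let $I\subset[-\vartheta,\vartheta]$ with $\vartheta<1$. Particle $i$ must travel from $u_i$ to $u_i'$. Both vectors are increasing, so the routes of particles traveling in opposite directions are disjoint. The unfinished particles thus form $k+1$ consecutive classes with alternating directions. Choose a set $V$ of $k$ points strictly separating the routes of the classes, and put
$$P_V(y)=\prod_{v\in V}(y-v),\qquad Q_V(y)=\prod_{v\in V}(1-vy).$$

*The motion.* Take one particle from each class, at positions $y_0<\dots<y_k$, and let
$$\dot y_r=\pm\frac{Q_V(y_r)}{\prod_{j\ne r}(y_r-y_j)} .$$
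The velocities alternate in sign and are bounded away from zero. Choose the common sign so that every particle moves toward its target. When a particle arrives, replace it by another from its class. When a class is exhausted, pass to a proper subset of $V$ that separates the remaining classes. This starts a new *stage*.

*The speed.* By interlacing, the numbers $w_r=P_V(y_r)/\prod_{j\ne r}(y_r-y_j)$ are positive. They sum to one. On the unit circle $|Q_V|=|P_V|$, so for $h\in\mathcal H$,
$$\Big|\sum_r\dot y_rh(y_r)\Big|=\Big|\frac1{2\pi i}\oint\frac{h(y)Q_V(y)}{\prod_r(y-y_r)}\,dy\Big|\le\max_{|y|=1}\Big|\sum_r\frac{w_r}{y-y_r}\Big|\le\frac1{1-\vartheta}.$$

*The duration of a stage.* Let $v_*$ be a separator removed at the start of the stage, with $v_*=0$ for the first stage. Put
$$e(y)=\frac{P_V(y)}{Q_V(y)(1-v_*y)} .$$
An earlier stage has separators $V'\supseteq V\cup\{v_*\}$, so $Q_{V'}e$ is a polynomial of degree less than $|V'|$. Hence $\sum_r\dot y_re(y_r)=0$ during that stage.

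During the present stage this sum equals $\pm\sum_rw_r/(1-v_*y_r)$, which has modulus at least $1/2$. All later motion contributes with the same sign, since $e$ alternates in sign across the present classes. The duration of the stage is therefore at most
$$2\Big|\sum_i\int_{u_i}^{u_i'}e\Big|\le\frac2{1-\vartheta}\min\Big\{\varepsilon,\ 2N\Big(\frac{2\vartheta}{1+\vartheta^2}\Big)^{|V|}\Big\}.$$
The first bound in the minimum uses $(1-\vartheta)e\in\mathcal H$, and the second bounds each Blaschke factor on $I$. Each value of $|V|$ occurs at most once, and summing over these values proves the lemma. $\square$

### B.3 Proof of Lemma 4.3

Take $B$ as in (12) and a real orthonormal basis $e_1,\dots,e_k$ of $H^2\ominus BH^2$. The functions $e_{kl+j}=B^le_j$ form an orthonormal basis of $H^2$. They are real on $I$ and satisfy $|e_n|\le Ce^{-m'n}$ there.

Put $F_n(u)=\sum_i\int_{a_1}^{u_i}e_n$. Then $|F_n|\le CNe^{-m'n}$. Since $\mathcal H$ lies in the unit ball of $H^2$,
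$$d(u,u')^2\le\sum_n|F_n(u)-F_n(u')|^2 .$$
Cut the range of $F_n$ into intervals of length at most $\varepsilon/(2n)$. The resulting cells have diameter at most $\varepsilon$, and the logarithm of their number is at most
$$\sum_{n\ge1}\ln\big\lceil CnNe^{-m'n}/\varepsilon\big\rceil=(1+o(1))\frac{\ln^2(N/\varepsilon)}{2m'} .$$
Let $m'\uparrow\mathsf m(t(I))$. $\square$

### B.4 Proof of Lemma 4.5

Divide $X$, $A$ and $W$ by $(NM)^{1/4}$. Then $\|A\|_{\rm op}\le1$, and the noise variance is $\eta=(NM)^{-1/2}$. With $\Delta$ the Laplacian in the entries, let
$$\hat f_l=e^{-\eta\Delta/2}\operatorname{Tr}(XX^\intercal)^l .$$
This Wick-ordered polynomial is unbiased for $\operatorname{Tr}(AA^\intercal)^l$.

Represent the trace by a $2l$-gon whose vertices are alternately row and column indices. By Wick's formula, the variance is a sum over bijections from a set of $q\ge1$ edges of one polygon to a set of $q$ edges of a second polygon. Each matched pair identifies two entries and contributes $\eta$. Unmatched edges carry entries of $A$.

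Call the stretch between two consecutive matched edges of a polygon a *corner*; it may be a single vertex. The identifications join corners into loops that alternate between the two polygons. The sum over indices factorizes into one trace per loop. Each trace has modulus at most $M$, and at most $n$ if the loop contains an entry of $A$.

Call a corner of the first polygon *good* if its loop has only two corners and contains no entry of $A$. Suppose there are $k\ge1$ other corners in the first polygon. Since $n^2\ge M$, their loops contribute at most $n^k$.

These $k$ corners cut the matched edges into $k$ runs. Along a run, the good corners contribute $N$ and $M$ alternately. The modulus of the whole term is therefore at most
$$\eta^q\,(NM)^{(q-k)/2}\,(M/N)^{k/2}\,n^k=(n/N)^k .$$
Each run is matched to consecutive edges. It is thus specified by its start, its length, the image of its start and a direction, so there are at most $(16l^3)^k$ such terms.

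For $k=0$ there are at most $4l$ terms, each equal to one. The variance is at most $4l+\sum_{k\ge1}(16l^3n/N)^k\le5l$. $\square$

### B.5 Proof of Lemma 4.6

By continuity, assume that $A$ has distinct positive singular values. Add a standard matrix Brownian motion to $A$. By Bru [26], the singular values never collide, and for $i<N$,
$$d\gamma_i=d\beta_i+\Big(\frac{M-N}{2\gamma_i}+\sum_{j\ne i}\frac{\gamma_i}{\gamma_i^2-\gamma_j^2}\Big)dt ,$$
where the $\beta_i$ are independent Brownian motions.

The interaction between $\gamma_i$ and $\gamma_{i+1}$ contributes $1/g_i$ to the drift of $g_i$. All other contributions are nonpositive, because $1/\gamma$ is decreasing and $\gamma/(\gamma^2-\gamma_j^2)$ is decreasing on each side of $\gamma_j$. By Itô's formula, $g_i^2$ has drift at most $4$. Localization and Fatou's lemma at time one finish the proof. $\square$
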